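\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem*{mainthm}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Mean Field Approximation of $N$-Player Games with Singular Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the approximation theorem of Cao, Guo and Lee for one-dimensional games with singular controls. The data are Lipschitz and differentiable in the player's own state, the drift is bounded, and the initial states are i.i.d.\ and square integrable. Take any solution of the mean field game with velocity bound $\theta$ whose feedback is nonincreasing in the state. Then (i) this feedback is an $O(1/\sqrt N)$-Nash equilibrium of the $N$-player game of bounded velocity. If the running cost is also convex and Lasry--Lions monotone and a coercivity condition holds, then (ii) for large $N$ it is an $(\epsilon_N+\epsilon_\theta)$-Nash equilibrium of the game of finite variation, with $\epsilon_N=O(1/\sqrt N)$ uniformly in $\theta$ and $\epsilon_\theta=O(\theta^{-\beta})$ for some $\beta>0$.

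The proof rests on one coupling and one truncation inequality. The original statement has no coercivity condition and asks only for permutation invariant initial states; examples show that it needs correcting on both points.
\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{quilibria} of stochastic games with many players can rarely be computed. Mean field games (MFGs), introduced in \cite{LL} and \cite{HMC}, replace such a game by the problem of one player who faces a deterministic flow of distributions. The replacement is justified when the MFG strategy, used by all $N$ players, leaves each of them little to gain by deviating. For regular controls the gain is typically $O(1/\sqrt N)$ \cite{HMC}.

Cao, Guo and Lee \cite{CGL} took up this question for singular controls. Their Main Theorem says that the MFG with controls of velocity at most $\theta$ yields an approximate Nash equilibrium (NE) for two $N$-player games: the one with the same velocity bound and, for large $\theta$, the one with arbitrary controls of finite variation. The purpose of this paper is to prove that theorem by a short direct argument.

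\paragraph{MFGs and games with singular controls}
There are three obstacles. The optimal feedback is discontinuous, so nearby states need not incur nearby control costs. A deviating player may jump, and her control is bounded only in mean. Finally, the equilibrium flow changes with $\theta$, so convergence of the control problems for one fixed flow is not enough. The argument of \cite{CGL} goes through the HJB equation, strict convexity of the value function, an optimal feedback of finite variation, and a chain of auxiliary particle systems.

\paragraph{Our work}
None of these tools is used here. The proof has two parts.

The first is a single $L^1$ coupling. For a nonincreasing feedback, the dissipative term in the usual estimate is exactly the distance between the two controls. Keeping this term bounds the difference of the control costs. The deviating player is compared with a mean field player who uses the same control \emph{process}, so no regularity of her strategy is needed.

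The second is an inequality for the cost of stopping a control once it has spent an amount $K$. We average it over $K$. Applied to the equilibrium control, it gives a moment bound independent of $\theta$. Applied to a deviation, it shows that large controls can be discarded. What remains is smoothed by a moving average.

The resulting theorem allows all adapted deviations and gives a power rate in $\theta$. Its hypotheses are those of \cite{CGL}, with two corrections.
\begin{itemize}
\item The initial states must be close to an i.i.d.\ sample from the initial law of the MFG. The proof in \cite{CGL} also works with i.i.d.\ copies. The permutation invariance named in its statement does not suffice (Remark~\ref{r:init}).
\item The finite variation part needs a coercivity condition, (A7) below. If one of its inequalities is strictly reversed, the deviating player's value is $-\infty$ for all large $N$. In the remaining boundary case the conclusion can also fail, and we make no claim there (Remark~\ref{r:coer}).
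\end{itemize}
The theorem is proved for every solution of the MFG whose feedback is nonincreasing, a property that \cite{CGL} also assumes. Existence and uniqueness of solutions are a separate matter (see \cite[Theorem~2]{CGL}, and \cite{Lacker} for existence in general); they are neither used nor reproved.

\paragraph{Other related work}
Approximate equilibria for particular singular control games are constructed in \cite{GX} and \cite{CDGL}. For regular controls, \cite{DT} obtains bounds that are uniform over players and initial states. The passage from bounded velocity to finite variation is studied in \cite{MT} and \cite{HPY} for control problems, and in \cite{DF} and \cite{FH} for games.

Several devices below are borrowed. The synchronous coupling is classical \cite{Sznitman}, and its use with a nonincreasing feedback is from \cite{CGL}. Feeding the deviator's control into the limit dynamics is standard \cite{CD}, as are reduction to piecewise constant controls \cite{Krylov} and weighted Sobolev bounds for empirical fluctuations \cite{FM}. The moving average appears in \cite{FH}. Monotonicity as a source of a priori bounds goes back to \cite{LL}, and integration over a truncation level is the mechanism of Gehring's lemma \cite{Gehring}. Each step is proved in the form needed.

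\section{Problem formulations and main results}

Let $(\Omega,\mathcal F,\mathbb F,P)$ satisfy the usual conditions and carry an $\mathbb F$-Brownian motion $(W^1,\dots,W^N)$, $N\ge2$. Fix $T,\sigma,\theta>0$, real numbers $\gamma_1,\gamma_2$, and $\mu_0\in\mathcal P_2(\R)$, the set of laws with finite second moment. The initial time is $0$; for an initial time $s$, shift time and replace $T$ by $T-s$. Write $m(\nu)=\int|x|\,\nu(dx)$.

A \emph{control} is a pair $\xi=(\xi^+,\xi^-)$ of adapted, nondecreasing, c\`adl\`ag processes with $\xi^\pm_{0-}=0$ and $\E\xi^\pm_T<\infty$. The set of controls is $\U$. The subset $\U_\theta$ consists of those with $d\xi_t^\pm=\dot\xi^\pm_t\,dt$ and $0\le\dot\xi^\pm\le\theta$. Put
\[
|\xi|_t=\xi_t^++\xi_t^-,\qquad \|\xi\|=\E\int_0^T|\xi|_t\,dt,\qquad \gamma\cdot\xi_t=\gamma_1\xi^+_t+\gamma_2\xi_t^- .
\]

\subsection{The $N$-player games and the MFG}

\paragraph{$N$-player games}
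Player $i$ has an integrable $\mathcal F_0$-measurable initial state $x^i_{0-}$. Her state and cost are
\begin{align}
dx^i_t&=\frac1N\sum_{j=1}^Nb_0(x^i_t,x^j_t)\,dt+\sigma\,dW^i_t+d\xi^{i+}_t-d\xi^{i-}_t,\label{e:N}\\
J^{i,N}&=\E\Big[\int_0^T\frac1N\sum_{j=1}^Nf_0(x^i_t,x^j_t)\,dt+\gamma\cdot\xi^i_T\Big].\notag
\end{align}
The game is called (N-FV) when controls range over $\U$, and (N-BD) when they range over $\U_\theta$.

A \emph{feedback} is a Borel map $\varphi:[0,T]\times\R\to[-\theta,\theta]$. Player $i$ uses $\varphi$ if $\dot\xi_t^{i\pm}=\max\{\pm\varphi(t,x^i_t),0\}$. An SDE with bounded Borel drift and diffusion matrix $\sigma I$ has a pathwise unique strong solution \cite{Ver}, so \eqref{e:N} is well posed when everyone uses $\varphi$. Let $J^{i,N}(\varphi;\varphi)$ be the resulting cost. Let $J^{i,N}(\xi;\varphi)$ be the cost when player $i$ uses $\xi$ and the others use $\varphi$; here $\xi$ is any control for which \eqref{e:N} has an adapted solution.

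\begin{definition}
The feedback $\varphi$ is an $\epsilon$-NE to \emph{(N-FV)} if $J^{i,N}(\xi;\varphi)\ge J^{i,N}(\varphi;\varphi)-\epsilon$ for all $i$ and all such $\xi\in\U$. It is an $\epsilon$-NE to \emph{(N-BD)} if this holds for all such $\xi\in\U_\theta$.
\end{definition}

An admissible Markovian or closed loop deviation generates a control process, so it is covered by this definition.

\paragraph{MFG of bounded velocity}
Set $b(x,\nu)=\int b_0(x,y)\,\nu(dy)$ and $f(x,\nu)=\int f_0(x,y)\,\nu(dy)$. Let $y^1_0,\dots,y^N_0$ be $\mathcal F_0$-measurable and i.i.d.\ with law $\mu_0$. Given a flow $\mu=\{\mu_t\}$ and $\xi\in\U$, define
\begin{align*}
y^\xi_t&=y^1_0+\int_0^tb(y^\xi_u,\mu_u)\,du+\sigma W^1_t+\xi_t^+-\xi^-_t,\\
J(\xi)&=\E\Big[\int_0^Tf(y^\xi_t,\mu_t)\,dt+\gamma\cdot\xi_T\Big].
\end{align*}
Given also a feedback $\varphi$, let $\bar y^1,\dots,\bar y^N$ be the i.i.d.\ processes
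\[
d\bar y^i_t=\big(b(\bar y^i_t,\mu_t)+\varphi(t,\bar y^i_t)\big)dt+\sigma\,dW^i_t,\qquad \bar y^i_0=y^i_0 .
\]
Let $\xi^*\in\U_\theta$ have the rates $\max\{\pm\varphi(t,\bar y^1_t),0\}$, so that $\bar y^1=y^{\xi^*}$.

\begin{definition}
The pair $(\varphi,\mu)$ solves \emph{(MFG-BD)} if $\mu_t$ is the law of $\bar y^1_t$ for every $t$, and $\xi^*$ minimizes $J$ among the controls $\xi\in\U_\theta$ that are adapted to their own state $y^\xi$.
\end{definition}

Optimality from each starting point, as required in \cite{CGL}, implies this averaged optimality.

\subsection{Main results}

\subsubsection{Assumptions}
Conditions (A1)--(A6) are implied by the conditions with the same labels in \cite{CGL}.
\begin{itemize}
\item[(A1)] $b_0$ and $f_0$ are $L$-Lipschitz in each variable, and $|b_0|\le L$.
\item[(A2)] $f_0(\cdot,y)$ is convex and differentiable for each $y$.
\item[(A3)] $b_0(\cdot,y)$ is differentiable for each $y$.
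\item[(A4)] $\gamma_1+\gamma_2>0$.
\item[(A5)] $\int\big(f(x,\nu)-f(x,\nu')\big)(\nu-\nu')(dx)\ge0$ for all $\nu,\nu'\in\mathcal P_2(\R)$.
\item[(A6)] The MFG feedback $\varphi(t,x)$ is nonincreasing in $x$.
\end{itemize}
By (A1) and (A2), the slopes $a_\pm=\lim_{r\to\infty}f_0(\pm r,0)/r$ exist. The coercivity condition is
\begin{itemize}
\item[(A7)] $\gamma_1,\gamma_2\ge0$, \ $\gamma_1+Ta_+>0$, \ and \ $\gamma_2+Ta_->0$.
\end{itemize}
It holds, for example, if $\gamma_1,\gamma_2>0$ and $f_0(\cdot,0)$ is bounded below. The initial states enter through
\[
\delta_N=\max_{i}\E|x^i_{0-}-y^i_0| .
\]
When they are i.i.d.\ with law $\mu_0$, take $y_0^i=x^i_{0-}$, so that $\delta_N=0$.

Throughout, $C$ is a constant that may change from line to line. It depends only on the data $b_0,f_0,\gamma_1,\gamma_2,\sigma,T,\mu_0$, and never on $N$, $\theta$, the MFG solution or the deviation.

\begin{mainthm}
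Let $(\varphi,\mu)$ be any solution of \emph{(MFG-BD)}, and assume \emph{(A1)--(A6)}.
\begin{itemize}
\item[a)] The feedback $\varphi$ is an $\epsilon_N$-NE to \emph{(N-BD)}, with $\epsilon_N=C\big((1+\theta)/\sqrt N+\delta_N\big)$.
\item[b)] Assume also \emph{(A7)}. There are $\beta>0$ and $N_0$, depending only on the data, such that for $N\ge N_0$ the feedback $\varphi$ is an $(\epsilon_N+\epsilon_\theta)$-NE to \emph{(N-FV)}, with
\[
\epsilon_N=C\big(1/\sqrt N+\delta_N\big),\qquad \epsilon_\theta=C\theta^{-\beta}.
\]
\end{itemize}
In particular, $\epsilon_N=O(1/\sqrt N)$ in both parts when the initial states are i.i.d.\ with law $\mu_0$.
\end{mainthm}

The next two remarks explain the two corrections and are not used in the proof. Their examples satisfy (A1)--(A6) in the form given in \cite{CGL} as well. (The extra condition on the Hamiltonian there holds wherever the derivatives in it exist, by concavity.)

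\begin{remark}[Coercivity]\label{r:coer}
\normalfont
Let player $1$ make a single upward jump of size $M\to\infty$. The other players have bounded drifts, so their first moments stay bounded. A jump at time $T-\tau$ gives a cost of at most $(\gamma_1+2L\tau)M+O(1)$. A jump at time $0$ gives at most $(\gamma_1+Ta_++TL/N+o(1))M$. Hence, if $\gamma_1<0$ or $\gamma_1+Ta_+<0$, her value is $-\infty$ for all large $N$, and b) is false. Downward jumps treat $\gamma_2$. An instance is $b_0=0$, $T=\gamma_1=\gamma_2=1$, $f_0(x,y)=\sqrt{1+x^2}-3x$.

Equality cannot be allowed in the last two inequalities of (A7) either. Take $b_0=0$, $\gamma_1=0$, $\gamma_2=1$ and $f_0(x,y)=\log(1+e^{-x})-y$. Then $\gamma_1+Ta_+=0$ and $\varphi\equiv\theta$, and the initial jump gives the cost $-TM/N+O(1)$.
\end{remark}

\begin{remark}[Initial states]\label{r:init}
\normalfont
Permutation invariance is not enough, even with the correct marginals. Take $T=\theta=1$, $b_0=0$, $\gamma_1=\gamma_2=1/4$, and $\mu_0$ uniform on $\{-1,1\}$. Let $f_0(x,y)=g(x)+\psi(x)\psi(y)$. Here $\psi$ is smooth and odd, equals $x$ on $[-2,2]$, and is constant on $[3,\infty)$; and $g$ vanishes on $[-2,2]$, with $g''=2\|\psi\|_\infty|\psi''|$. The optimal feedback for the even convex running cost $g$ is odd and nonincreasing. Its flow is symmetric, so $f(\cdot,\mu_t)=g$ and it solves the MFG. As $\sigma\to0$ we have $\frac14\E|\xi^*|_T\le J(\xi^*)\le J(0)\to0$.

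Now start all players at one common point $Z\sim\mu_0$. As $\sigma\to0$, uniformly in $N$, they stay near $Z$ and their cost tends to $f_0(Z,Z)=1$. A player who instead moves toward $0$ at unit speed pays at most $\int_0^1(1-t)\,dt+\frac14+o(1)=\frac34+o(1)$. So for a small fixed $\sigma$ she gains at least $1/5$, whatever $N$ is.
\end{remark}

\section{Derivation of the Main Theorem}

Fix a solution $(\varphi,\mu)$ and assume (A1)--(A6). There are three steps. We first compare controls for a single player. We then show that $\xi^*$ is nearly optimal in $\U$, uniformly in $\theta$. Last, we couple the $N$-player game with the MFG. Part a) needs only Proposition~\ref{p:info} and the last step.

\subsection{Control problems}

Since $|b|\le L$, every $\xi\in\U$ satisfies
\begin{equation}\label{e:R}
|y^\xi_t-(\xi^+_t-\xi^-_t)|\le R_t:=1+|y^1_0|+LT+\sigma|W^1_t|,\qquad \E R_t^2\le C.
\end{equation}
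Gronwall's inequality, applied to $t\mapsto\int_0^t|y^\xi_u-y^\eta_u|\,du$, gives for $\xi,\eta\in\U$
\begin{equation}\label{e:stab}
\int_0^T|y_t^\xi-y_t^\eta|\,dt\le e^{LT}\int_0^T\big(|\xi_t^+-\eta_t^+|+|\xi_t^--\eta_t^-|\big)dt .
\end{equation}

A deviating player can observe the others. We recall why this does not help against a deterministic flow.

\begin{proposition}\label{p:info}
$J(\xi^*)\le J(\xi)$ for every $\xi\in\U_\theta$.
\end{proposition}

\begin{proof}
Let $t_k=kT/n$. Consider controls whose rates on each interval $(t_k,t_{k+1}]$ are constant, $\mathcal F_{t_k}$-measurable, and in the finite set $\{0,\theta/n,\dots,\theta\}$. The increments of $W^1$ after $t_k$ are independent of $\mathcal F_{t_k}$. By backward induction, $J$ is therefore minimized in this class by a control whose rates on $(t_k,t_{k+1}]$ are a function of the state at $t_k$. That control is adapted to its state, so $J\ge J(\xi^*)$ on the whole class.

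Given $\xi\in\U_\theta$, use on each interval the average rates of $\xi$ over the preceding interval, rounded down, and use zero on the first. Each component of this control is uniformly within $3\theta T/n$ of that of $\xi$. Let $n\to\infty$ and apply \eqref{e:stab}.
\end{proof}

Next, a bounded control can be slowed down cheaply.

\begin{proposition}\label{p:smooth}
Assume $\gamma_1,\gamma_2\ge0$. If $\zeta\in\U$ and $\zeta_T^\pm\le H$ for a constant $H>0$, then $J(\xi^*)\le J(\zeta)+CH^2/\theta$.
\end{proposition}

\begin{proof}
Put $\tau=H/\theta$, set $\zeta_t=0$ for $t<0$, and let $\eta^\pm_t=\tau^{-1}\int_{t-\tau}^t\zeta^\pm_u\,du$. The rates $(\zeta_t^\pm-\zeta^\pm_{t-\tau})/\tau$ lie in $[0,\theta]$, so $\eta\in\U_\theta$. Since $\zeta^\pm_{t-\tau}\le\eta^\pm_t\le\zeta^\pm_t$, we have $\gamma\cdot\eta_T\le\gamma\cdot\zeta_T$ and
\[
\int_0^T|\zeta^\pm_t-\eta^\pm_t|\,dt\le\int_{T-\tau}^T\zeta^\pm_t\,dt\le H^2/\theta .
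\]
By Proposition~\ref{p:info} and \eqref{e:stab}, $J(\xi^*)\le J(\eta)\le J(\zeta)+CH^2/\theta$.
\end{proof}

It remains to treat unbounded controls. Write $\xi\wedge K=(\xi^+\wedge K,\xi^-\wedge K)$. For a flow $\nu$, let $J_\nu$ be $J$ with the running cost $f(\cdot,\nu_t)$ in place of $f(\cdot,\mu_t)$; the state $y^\xi$ is unchanged.

\begin{proposition}\label{p:trunc}
Assume \emph{(A7)}. There are $\kappa,C_0>0$ and $\alpha\in(0,1]$, depending only on the data, such that
\[
\Phi_K(z,q)=\big(C_0(K+q)-\kappa z\big)\mathbf 1_{\{z>K\}}
\]
has the following two properties. If $\xi\in\U$, $K\ge0$, and $m(\nu_t)\le K+q_t$ for a bounded Borel function $q\ge0$, then
\begin{equation}\label{e:trunc}
J_\nu(\xi\wedge K)-J_\nu(\xi)\le\E\int_0^T\Phi_K(|\xi|_t,R_t+q_t)\,dt .
\end{equation}
For all numbers $z,q\ge0$ and $H>0$,
\begin{equation}\label{e:avg}
\int_0^H\Phi_K(z,q)\,\alpha K^{\alpha-1}dK\le Cq^{1+\alpha}-\frac\kappa2(z\wedge H)^{1+\alpha}.
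\end{equation}
\end{proposition}

\begin{proof}
For $u,v\ge0$ let $F(u,v)=f_0(u-v,0)+(\gamma_1u+\gamma_2v)/T$. By (A7), $F(u,0)$ and $F(0,v)$ grow at least linearly. Adding $r$ to both arguments adds $(\gamma_1+\gamma_2)r/T$ to $F$. So by (A4) and (A1), for some $\kappa>0$,
\[
\kappa(u+v)-C\le F(u,v)\le C(1+u+v).
\]
Let $\zeta=\xi\wedge K$. The process $\gamma\cdot(\xi-\zeta)$ is nondecreasing, so its value at $T$ is at least its time average. Hence
\[
J_\nu(\zeta)-J_\nu(\xi)\le\E\int_0^T\Big(f(y^\zeta_t,\nu_t)+\frac{\gamma\cdot\zeta_t}T-f(y^\xi_t,\nu_t)-\frac{\gamma\cdot\xi_t}T\Big)dt .
\]
If $|\xi|_t\le K$, the two controls agree on $[0,t]$ and the integrand vanishes. Otherwise, by \eqref{e:R} and $R_t\ge1$, it is at most
\[
F(\zeta_t)-F(\xi_t)+2L\big(R_t+m(\nu_t)\big)\le C_0(K+R_t+q_t)-\kappa|\xi|_t .
\]
This proves \eqref{e:trunc}.

Now take $\alpha=\min\{1,\kappa/(4C_0)\}$ and $w=z\wedge H$. The left side of \eqref{e:avg} equals
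\[
\Big(\frac{C_0\alpha}{1+\alpha}w+C_0q-\kappa z\Big)w^\alpha\le\Big(C_0q-\frac\kappa4w\Big)w^\alpha-\frac\kappa2w^{1+\alpha}.
\]
The first term on the right is positive only if $w<4C_0q/\kappa$, so it is at most $Cq^{1+\alpha}$.
\end{proof}

\subsection{Game (MFG-BD)}

The equilibrium control is nearly optimal among all controls of finite variation.

\begin{theorem}\label{t:mfg}
Assume \emph{(A1)--(A7)}, and let $\beta=\alpha/(2+\alpha)$. Then $\|\xi^*\|\le C$, and every $\xi\in\U$ satisfies
\[
J(\xi)-J(\xi^*)\ge\max\big\{-C\theta^{-\beta},\ \kappa\|\xi\|-C\big\}.
\]
\end{theorem}

\begin{proof}
Step 1. We bound $\xi^*$. Let $\zeta=\xi^*\wedge K\in\U_\theta$, and let $\nu_t$ be the law of $y^\zeta_t$. Since $\mu_t$ is the law of $y^{\xi^*}_t$, (A5) says that
\[
\E\big[f(y^\zeta_t,\mu_t)-f(y^{\xi^*}_t,\mu_t)\big]\le\E\big[f(y^\zeta_t,\nu_t)-f(y^{\xi^*}_t,\nu_t)\big].
\]
By \eqref{e:R}, $m(\nu_t)\le K+\E R_t$. Proposition~\ref{p:info} and \eqref{e:trunc} now give, for every $K\ge0$,
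\[
0\le J(\zeta)-J(\xi^*)\le J_\nu(\zeta)-J_\nu(\xi^*)\le\E\int_0^T\Phi_K(|\xi^*|_t,R_t+\E R_t)\,dt .
\]
Integrate in $K$ by \eqref{e:avg}, with $H=\theta T\ge|\xi^*|_T$. Since $1+\alpha\le2$,
\[
\E\int_0^T|\xi^*|_t^{1+\alpha}dt\le C\,\E\int_0^T(R_t+\E R_t)^{1+\alpha}dt\le C .
\]
In particular $\|\xi^*\|\le C$. Put $Q_t=R_t+m(\mu_t)$. As $m(\mu_t)\le\E R_t+\E|\xi^*|_t$, Jensen's inequality also gives $\E\int_0^TQ_t^{1+\alpha}dt\le C$.

Step 2. Let $\xi\in\U$ and $H>0$. For $0\le K\le H$, Proposition~\ref{p:smooth} and \eqref{e:trunc} with $\nu=\mu$ give
\[
J(\xi^*)-J(\xi)-\frac{CH^2}\theta\le J(\xi\wedge K)-J(\xi)\le\E\int_0^T\Phi_K(|\xi|_t,Q_t)\,dt .
\]
Integrate in $K$ by \eqref{e:avg} and divide by the total weight $H^\alpha$:
\[
J(\xi^*)-J(\xi)\le CH^2/\theta+CH^{-\alpha}.
\]
The choice $H=\theta^{1/(2+\alpha)}$ gives the first bound. For the second, \eqref{e:trunc} with $\nu=\mu$ and $K=0$ gives $J(\xi^*)-J(\xi)\le J(0)-J(\xi)\le C-\kappa\|\xi\|$.
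\end{proof}

\subsection{Proof of Main Theorem}

The deviator's position may depend on all the other players. We therefore need a law of large numbers that holds at an arbitrary random point.

\begin{lemma}\label{l:lln}
Let $h\in\{b_0,f_0\}$ and $t\in[0,T]$, and put $G(x)=\frac1N\sum_{j=1}^Nh(x,\bar y^j_t)-\E h(x,\bar y^1_t)$. Every integrable random variable $Z$ satisfies
\[
\E|G(Z)|\le C(1+\E|Z|)/\sqrt N .
\]
\end{lemma}

\begin{proof}
By It\^o's formula and (A6), $\frac{d}{dt}\E(\bar y^1_t-\bar y^2_t)^2\le2L\,\E(\bar y^1_t-\bar y^2_t)^2+2\sigma^2$. So the variance of $\mu_t$ is at most a constant $V$ that does not depend on $\theta$.

Replace each $\bar y^j_t$ by its projection onto the interval with center $\E\bar y^1_t$ and radius $\sqrt N$, in both terms of $G$. Each variable moves by at most $V/\sqrt N$ in mean, so $\E|G(Z)|$ changes by at most $2LV/\sqrt N$. Now $G$ is bounded. For fixed $x$, each of $G(x)$ and $G'(x)$ is an average of $N$ independent copies of a centered variable $U$ with $|U|\le2L\sqrt N$ and $\E U^2\le L^2(1+V)$. Its fourth moment is thus at most
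\[
N^{-4}\big(N\,\E U^4+3N^2(\E U^2)^2\big)\le C/N^2 .
\]
Let $\rho(x)=1/(1+x^2)$, so that $|\rho'|\le\rho$. Integrating $(G^4\rho)'$ from $-\infty$ and using $4|G|^3|G'|\le3G^4+(G')^4$, we obtain
\[
\sup_xG(x)^4\rho(x)\le\int_\R\big(4G^4+(G')^4\big)\rho\,dx=:S^4,\qquad \E S^4\le C/N^2 .
\]
Hence $|G(Z)|\le S\,(1+|Z|)^{1/2}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

By symmetry it is enough to consider player $1$. One coupling covers both her deviation and her compliance.

\begin{lemma}\label{l:couple}
For every deviation $\xi\in\U$,
\[
\big|J^{1,N}(\xi;\varphi)-J(\xi)\big|+\big|J^{1,N}(\varphi;\varphi)-J(\xi^*)\big|\le C\Big(\delta_N+\frac{1+\|\xi\|+\|\xi^*\|}{\sqrt N}\Big).
\]
\end{lemma}

\begin{proof}
Let $x^1,\dots,x^N$ be the states in the $N$-player game, and put $z^j=\bar y^j$ for $j\ge2$. If player $1$ uses $\xi$, put $z^1=y^\xi$. If she uses $\varphi$, put $z^1=\bar y^1$. Let
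\[
\Delta^i_t=\varphi(t,x^i_t)-\varphi(t,z^i_t)
\]
for each player who uses $\varphi$, and let $\Delta^1=0$ if player $1$ uses $\xi$. For $h\in\{b_0,f_0\}$ set
\[
e^i_h(t)=\frac1N\sum_{j=1}^Nh(x^i_t,x^j_t)-\int h(z^i_t,y)\,\mu_t(dy).
\]
The noise cancels in $x^i-z^i$, and so does the deviator's control. Thus $x^i-z^i$ is absolutely continuous, with derivative $e^i_{b_0}+\Delta^i$. By (A6), $\operatorname{sgn}(x^i_t-z^i_t)\Delta^i_t=-|\Delta^i_t|$. Therefore
\begin{equation}\label{e:L1}
|x^i_t-z^i_t|+\int_0^t|\Delta^i_u|\,du\le|x^i_{0-}-y^i_0|+\int_0^t|e^i_{b_0}(u)|\,du .
\end{equation}

Let $D_t=\max_i\E|x^i_t-z^i_t|$, which is bounded on $[0,T]$. Let $r_t=1+\E|\xi|_t+\E|\xi^*|_t$; by \eqref{e:R}, $\E|z^i_t|$ and $\E|\bar y^1_t|$ are at most $Cr_t$. In $e^i_h$, replace every $x^j$ by $z^j$. Then replace $z^1$ by $\bar y^1$ in the second argument of $h$, and apply Lemma~\ref{l:lln} with $Z=z^i_t$. This gives
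\begin{equation}\label{e:err}
\E|e^i_h(t)|\le2LD_t+\frac LN\E|z^1_t-\bar y^1_t|+\frac{Cr_t}{\sqrt N}\le2LD_t+\frac{Cr_t}{\sqrt N}.
\end{equation}
Put $\varepsilon=\delta_N+N^{-1/2}\int_0^Tr_t\,dt$. By \eqref{e:L1}, \eqref{e:err} and Gronwall's inequality, $D_t\le C\varepsilon$. Inserting this in \eqref{e:err} and \eqref{e:L1} yields
\[
\E\int_0^T\big(|e^1_{f_0}(t)|+|\Delta^1_t|\big)dt\le C\varepsilon .
\]
In either case the two costs of player $1$ differ by at most $\E\int_0^T\big(|e^1_{f_0}|+(|\gamma_1|+|\gamma_2|)|\Delta^1|\big)dt$, which proves the lemma.
\end{proof}

\paragraph{Proof of Main Theorem a)}
Let $\xi\in\U_\theta$. Then $\|\xi\|,\|\xi^*\|\le\theta T^2$, and $J(\xi)\ge J(\xi^*)$ by Proposition~\ref{p:info}. Lemma~\ref{l:couple} gives
\[
J^{1,N}(\xi;\varphi)-J^{1,N}(\varphi;\varphi)\ge-C\Big(\delta_N+\frac{1+\theta}{\sqrt N}\Big).\qquad\square
\]

\paragraph{Proof of Main Theorem b)}
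Let $\xi\in\U$ and $\Lambda=J(\xi)-J(\xi^*)$. By Theorem~\ref{t:mfg}, $\|\xi^*\|\le C$, $\|\xi\|\le(\Lambda+C)/\kappa$, and $\Lambda\ge-C\theta^{-\beta}$. Lemma~\ref{l:couple} then gives, with $C_1$ depending only on the data,
\[
J^{1,N}(\xi;\varphi)-J^{1,N}(\varphi;\varphi)\ge\Big(1-\frac{C_1}{\sqrt N}\Big)\Lambda-C\Big(\delta_N+\frac1{\sqrt N}\Big).
\]
For $N\ge N_0:=C_1^2$ the factor in front of $\Lambda$ lies in $[0,1]$, so the first term is at least $-C\theta^{-\beta}$. \hfill$\square$

\end{document}
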